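# Provably Competitive Chasing of Convex Functions in Hyperbolic and Positive Definite Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance matrices and embeddings of hierarchical data live in spaces of nonpositive curvature, where many natural losses are geodesically convex. We study an online learner in such a space who pays both for its losses and for its movement, and who competes with the best trajectory in hindsight. In Euclidean space this problem, known as convex function chasing, admits a competitive ratio linear in the dimension, but the proofs depend on linear structure. We transfer the problem to Euclidean space through maps attached to reference points. For $n\times n$ positive definite matrices with the affine-invariant metric we obtain the ratio $O(n^8\log n)$, with no restriction on the horizon, the diameter or the regularity of the losses. For $m$-dimensional hyperbolic space of any curvature we obtain the Euclidean ratio up to a universal constant, and hence $O(m)$. More generally, every symmetric Hadamard manifold admits a ratio that depends only on its dimension. The main tool is a chasing theorem for spaces that carry a few convex functions which cannot all be nearly constant on a long geodesic segment.

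## I. Introduction

Hyperbolic spaces and their products are widely used to represent hierarchical data [7], [8], and covariance estimation becomes geodesically convex on the cone of positive definite matrices [9]. When the data drift, a learner in one of these spaces has to balance a good current fit against the cost of changing its estimate.

Convex function chasing, also called smoothed online convex optimization, formalizes this trade-off. The learner starts at $x_0$. In round $t$ it sees a geodesically convex loss $f_t\ge0$ and then chooses $x_t$. Its total cost is
$$\mathrm{ALG}=\sum_{t=1}^T\big(f_t(x_t)+d(x_{t-1},x_t)\big).$$
It is *$C$-competitive* if $\mathrm{ALG}\le C\cdot\mathrm{OPT}$ on every sequence, where OPT is the least cost of any trajectory from $x_0$.

The Euclidean problem goes back to Friedman and Linial [2], and its ratio is now known to be at most linear in the dimension [4], [5]. We know of no published ratio for positive definite matrices, or for hyperbolic space, that is independent of both the horizon and the diameter. Is there one, and can it be polynomial in the dimension?

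We show that both answers are yes. Our algorithms are deterministic and achieve the following ratios.

- On $m$-dimensional hyperbolic space: $O(\min\{m,\sqrt{m\log T}\})$, for every curvature (Theorem V.1).
- On $n\times n$ positive definite matrices: $O(n^8\log n)$ (Theorem V.2). This is the main result.
- On any $m$-dimensional symmetric Hadamard manifold with $q\ge1$ irreducible curved factors: $m^{O(q)}$, and $m^{O(1)}$ if these factors have comparable curvature (Theorem V.3).

Our starting point is the tangent space formalism of Pan, Chien, Tabaghi, Peng and Milenkovic [1]. They map hyperbolic data to the tangent space of a reference point, rescale each image by a positive weight, and apply a Euclidean classifier. We show that the same weights turn convex losses on a hyperbolic ball into Euclidean convex losses, up to a constant factor.

Two obstacles remain. The reference point has to move as the learner travels. More seriously, the matrix cone has no chart in which all geodesics are straight. We therefore ask less of the Euclidean image: its coordinates need only be *convex* along geodesics, and the map need not be injective. For matrices, the $n$ logarithms of the leading principal minors suffice at large scales.

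Section II discusses prior work and Section III reviews the geometry. Section IV develops the general method, and Section V applies it. Technical lemmas are proved in the Appendix.

## II. Relevance and Related Work

A finite ratio in every Euclidean dimension was first proved in [3]. Building on the use of Steiner points in [6], Argue, Gupta, Guruganesh and Tang [4] and Sellke [5] obtained the ratio $O(\min\{m,\sqrt{m\log T}\})$ in $\mathbb R^m$. Sellke's paper is the closest to ours. His algorithm averages the minimizers of linear perturbations of the work function, and the divergence theorem bounds the movement of this average. We borrow both the perturbation and the integration by parts. In a curved space, however, there are generally no nonconstant linear functions, and the average of the coordinates does not determine a point to play. Our substitute is an approximate monotonicity of the whole distribution of minimizers in the convex order.

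Online learning on manifolds has mostly been studied through regret. Dynamic regret bounds [10] grow with the horizon and depend on the diameter. Curvature-free regret is available for the smaller class of horospherically convex losses [11]. Neither yields a competitive ratio. For deterministic first-order optimization in hyperbolic space, a penalty that grows with the radius is unavoidable [12], [13]. Our results show that chasing has no such penalty.

Several other ingredients have precedents. Charts that straighten geodesics were used for optimization in constant curvature in [14], [15]. The latter paper applies them one ball at a time and notes that Beltrami's theorem confines them to constant curvature. Convex duality with Busemann functions, of which our logarithms of minors are examples, is developed in [16]. The set-valued barycenter below is a version of that of Émery and Mokobodzki [17], and Lemma IV.3 is a duality argument in the style of Strassen [22]. Lemma V.2 is the standard analysis of proximal steps.

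## III. Review of Nonpositively Curved Spaces

Table I collects the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ | Euclidean and $\ell_1$ norms |
| $u_+$ | coordinatewise positive part |
| $\mathbb H^m$ | hyperbolic space of dimension $m$ |
| $\mathbb P_n$ | real positive definite $n\times n$ matrices, $n\ge2$ |
| $\mathcal C$ | convex 1-Lipschitz real functions on the space |

**Hadamard spaces.** Throughout, $X$ is a CAT(0) space whose closed balls are compact. Examples are Hadamard manifolds and their closed convex subsets. Convexity always means convexity along geodesics. The distance is jointly convex, and $d(\cdot,x)^2/2$ is 1-strongly convex [18]. Consequently, minimizing a jointly convex function over some of its arguments gives a convex function of the others.

On a Hadamard manifold, suppose that $\sum_iw_i\log_x(x_i)=0$ for a probability vector $w$. Then $x$ is the weighted Fréchet mean of the $x_i$. Jensen's inequality $f(x)\le\sum_iw_if(x_i)$ holds for every continuous convex $f$ on a closed convex set containing the $x_i$ [19].

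**Hyperbolic space.** Scaling distances and losses together preserves competitive ratios, so we take the curvature to be $-1$. For a reference point $p$, put
$$\eta_p(x)=\frac{\sinh d(p,x)}{d(p,x)},\qquad \eta_p(p)=1.$$
Up to the conformal factor at $p$, this is the weight used in [1]. In the hyperboloid model,
$$x=\cosh d(p,x)\,p+\eta_p(x)\log_p(x).\tag{1}$$

**Positive definite matrices.** The affine-invariant metric at $P\in\mathbb P_n$ is $\langle U,U\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}U)$. It makes $\mathbb P_n$ a Hadamard manifold of dimension $n(n+1)/2$, with sectional curvatures in $[-1,0]$. Its geodesics are the curves
$$P(s)=G\,e^{s\operatorname{diag}(\lambda)}G^{\top},\tag{2}$$
where $G$ is invertible. The speed of (2) is $\|\lambda\|$.

**Admissible losses.** Competitive ratios refer to all lower semicontinuous convex losses $f_t:X\to[0,\infty]$ that are finite somewhere. Indicators of closed convex sets are allowed, so convex body chasing is included.

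We call $X$ *$(A,\beta)$-chaseable* if, from every starting point, some deterministic online algorithm satisfies
$$\mathrm{ALG}\le A\cdot\mathrm{OPT}+\beta T$$
for all $T$ and all nonnegative losses in $\mathcal C$.

**Lemma III.1.** *An $(A,0)$-chaseable space has a $2A$-competitive algorithm.*

**Proof.** The function $\tilde f_t(x)=\min_y\{f_t(y)+d(x,y)\}$ lies in $\mathcal C$, and $0\le\tilde f_t\le f_t$. Run the given algorithm on these losses to obtain $\tilde x_t$. Play a point $x_t$ attaining the minimum that defines $\tilde f_t(\tilde x_t)$. By the triangle inequality, the cost is at most
$$\sum_t\big(d(\tilde x_{t-1},\tilde x_t)+2d(\tilde x_t,x_t)+f_t(x_t)\big),$$
which is at most twice the simulated cost. Replacing $f_t$ by $\tilde f_t$ does not increase OPT. ∎

## IV. Chasing through Euclidean Images

### A. Convex Coordinates

**Assumption IV.1.** There are $\Lambda\ge1$, $\delta\ge0$ and a map $B:X\to\mathbb R^k$ with convex components such that, for all $x,y\in X$ with midpoint $z$,
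$$\|B(x)-B(y)\|_1\le d(x,y),\tag{3}$$
$$d(x,y)\le\Lambda\big(\|B(x)-B(z)\|_1+\|B(y)-B(z)\|_1\big)+\delta.\tag{4}$$

We call $B$ a system of *$(k,\Lambda,\delta)$-coordinates*. Distant points may have the same image, provided that their midpoint has a very different one. Coordinates restrict to closed convex subsets. By adding a constant we arrange that $B(x_0)=0$.

### B. The Coordinate Chaser

For a compactly supported probability measure $\mu$, define
$$J(\mu)=\Big\{x\in X:\ \psi(x)\le\int\psi\,d\mu\ \text{ for all }\psi\in\mathcal C\Big\}.$$
This is the closed convex set of points at which Jensen's inequality holds. Let $Q=[1/4,1/2]^k$. We write $\mathbb E$ and $\mathbb E_\partial$ for uniform averages over $Q$ and over its boundary.

> **Algorithm 1: Coordinate chaser**
>
> Initialize $W_0=d(x_0,\cdot)$. For $t=1,2,\dots$:
> 1. Receive $f_t$ and set $W_t(x)=\min_y\{W_{t-1}(y)+f_t(y)+d(y,x)\}$.
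> 2. For each $a\in Q$, choose a minimizer $y_t(a)$ of $W_{t-1}+f_t+\langle a,B\rangle$.
> 3. Let $\mu_t$ be the law of $y_t(a)$ for uniform $a\in Q$.
> 4. Move to the point $x_t\in J(\mu_t)$ nearest to $x_{t-1}$.

By induction, the work function $W_t$ belongs to $\mathcal C$ and satisfies
$$d(x_0,\cdot)\le W_{t-1}\le W_t\le W_{t-1}+f_t.\tag{5}$$
The objective in step 2 is jointly continuous in $a$ and the point, and it is at least $d(x_0,\cdot)/2$. Its minimizers therefore lie in one compact ball and admit a Borel selection. The proof below shows that $J(\mu_t)$ is nonempty.

**Theorem IV.1.** *Under Assumption IV.1, for nonnegative losses in $\mathcal C$, Algorithm 1 satisfies*
$$\mathrm{ALG}\le74\,k\Lambda\cdot\mathrm{OPT}+\delta T.$$

**Proof.** We use three lemmas, proved in the Appendix. The first transfers a convex test function on $X$ to one on $\mathbb R^k$.

**Lemma IV.1.** *Let $W,\psi\in\mathcal C$, $\varepsilon=1/(4\Lambda)$ and $V=W+\varepsilon\psi$. Suppose that $W+\langle a,B\rangle$ has a minimizer for each $a\in Q$. Then there is a convex function $\varphi:\mathbb R^k\to\mathbb R$, 1-Lipschitz for $\|\cdot\|_1$, such that*

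- *$\varphi(B(x))\le V(x)$ for every $x\in X$;*
- *$\varphi(B(y))\ge V(y)-\varepsilon\delta$ whenever $y$ minimizes $W+\langle a,B\rangle$ for some $a\in Q$.*

The second lemma is purely Euclidean.

**Lemma IV.2.** *Let $g\le h$ be concave on $(-1,1)^k$, and put $\Delta=h-g$. Let $\varphi$ be convex and 1-Lipschitz for $\|\cdot\|_1$. Then*
$$\mathbb E\,\varphi(\nabla h)\ge\mathbb E\,\varphi(\nabla g)-8k\,\mathbb E_\partial\Delta,\tag{6}$$
$$\mathbb E\big[\Delta-\langle a,\nabla\Delta\rangle\big]\le(k+1)\,\mathbb E\Delta+2k\,\mathbb E_\partial\Delta.\tag{7}$$

The third converts inequalities for test functions into a bound on movement.

**Lemma IV.3.** *If $\psi(x)\le\int\psi\,d\mu+\theta$ for all $\psi\in\mathcal C$, then $J(\mu)$ contains a point within distance $\theta$ of $x$.*

Set $y_0(a)=x_0$, let $\mu_0$ be the point mass at $x_0$, and define
$$h_t(a)=\min_x\{W_t(x)+\langle a,B(x)\rangle\},\qquad a\in(-1,1)^k.$$
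These functions are finite and concave. They are nondecreasing in $t$, and $h_0=0$.

Since $\langle a,B\rangle$ is 1-Lipschitz, the minimum in step 2 equals $h_t(a)$. By (5), $y_t(a)$ then also minimizes $W_t+\langle a,B\rangle$. Thus $B(y_t(a))$ is a supergradient of $h_t$ at $a$, and for almost every $a\in Q$,
$$B(y_t(a))=\nabla h_t(a),\qquad W_t(y_t(a))=h_t(a)-\langle a,\nabla h_t(a)\rangle.\tag{8}$$
Using $y_t(a)$ as a candidate in the definition of $h_{t-1}(a)$ gives
$$f_t(y_t(a))\le h_t(a)-h_{t-1}(a).\tag{9}$$

Put $I_t=\mathbb E[h_t-h_{t-1}]$ and $S_t=\mathbb E_\partial[h_t-h_{t-1}]$. At the endpoint of an optimal trajectory we have $W_T\le\mathrm{OPT}$ and $\langle a,B\rangle\le\mathrm{OPT}/2$ for all $a\in Q$. Hence
$$\sum_tI_t\le\tfrac32\mathrm{OPT},\qquad\sum_tS_t\le\tfrac32\mathrm{OPT}.\tag{10}$$

We now bound the movement. Fix $\psi\in\mathcal C$, and take $\varphi$ from Lemma IV.1 with $W=W_{t-1}$. Then
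$$\begin{aligned}
\varepsilon\,\mathbb E\psi(y_t)
&\overset{(a)}\ge\mathbb E\varphi(\nabla h_t)-\mathbb EW_t(y_t)\\
&\overset{(b)}\ge\mathbb E\varphi(\nabla h_{t-1})-8kS_t-\mathbb EW_t(y_t)\\
&\overset{(c)}\ge\varepsilon\,\mathbb E\psi(y_{t-1})-\varepsilon\delta-8kS_t-\mathbb E\big[W_t(y_t)-W_{t-1}(y_{t-1})\big]\\
&\overset{(d)}\ge\varepsilon\,\mathbb E\psi(y_{t-1})-\varepsilon\delta-10kS_t-(k+1)I_t.
\end{aligned}$$
Here (a) uses the first property of $\varphi$, together with (8) and $W_{t-1}\le W_t$. Step (b) is (6). Step (c) uses the second property of $\varphi$ and (8). Step (d) combines (7) and (8).

By induction $x_{t-1}\in J(\mu_{t-1})$, so $\psi(x_{t-1})\le\mathbb E\psi(y_{t-1})$. Since $\psi$ was arbitrary, Lemma IV.3 shows that $J(\mu_t)$ is nonempty and that
$$d(x_{t-1},x_t)\le\delta+4\Lambda\big(10kS_t+(k+1)I_t\big).$$

Finally, $x_t\in J(\mu_t)$ and (9) give $f_t(x_t)\le I_t$. Summing over $t$ and applying (10),
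$$\mathrm{ALG}\le\delta T+\tfrac32\big(1+4\Lambda(11k+1)\big)\mathrm{OPT}\le\delta T+74k\Lambda\cdot\mathrm{OPT}.\qquad∎$$

### C. Discussion

The proof never bounds the distance between $\mu_{t-1}$ and $\mu_t$. It shows that, up to a controlled error, $\mu_t$ is more spread out than $\mu_{t-1}$. Spreading a measure only enlarges $J$, so it costs the learner nothing.

Trees illustrate why $B$ need not be injective. On any segment of a rooted tree, the distance to the root changes at unit rate along at least one of the two halves. That distance is therefore a $(1,2,0)$-coordinate. An $\ell_2$ product of $k$ finite metric trees thus has $(k,2\sqrt k,0)$-coordinates and competitive ratio $O(k^{3/2})$, whatever the sizes of the trees.

On the manifolds of interest, our global coordinates have $\delta>0$. We remove the resulting additive term next.

### D. Moving the Reference Point

For a block of consecutive nonnegative losses in $\mathcal C$, let $F(p)$ be the optimal cost of serving the block starting from $p$. Then $F\ge0$ and $F\in\mathcal C$. Moreover $f\le F$ for each loss $f$ in the block, since $f(p)\le f(y)+d(p,y)$ at the point $y$ where $f$ is served.

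We can therefore present a whole block as a single loss to an *outer* algorithm, which chooses reference points. An *inner* algorithm serves the individual losses near the current reference point.

> **Algorithm 2: Chasing with reference points**
>
> Fix $R>0$ and set $p_0=x_0$. In phase $j=1,2,\dots$:
> 1. Start the inner algorithm at $p_{j-1}$, on the closed ball of radius $R$ about $p_{j-1}$.
> 2. When a loss arrives, update the function $F$ of the current phase. If $F(p_{j-1})<R$, serve the loss with the inner algorithm.
> 3. Otherwise, give $F_j=F$ to the outer algorithm. Serve the loss at its answer $p_j$, and end the phase.

**Theorem IV.2.** *Let $A,K\ge1$ and $\beta>0$. Suppose that $X$ is $(A,\beta)$-chaseable and that every closed ball of radius $2\beta$ in $X$ is $(K,0)$-chaseable. Then $X$ is $(16AK,0)$-chaseable.*

**Proof.** Run Algorithm 2 with $R=2\beta$. A trajectory of cost less than $R$ stays within distance $R$ of its start. Hence the inner algorithm pays at most $KR$ in each phase. If no phase is completed, it pays at most $K\cdot\mathrm{OPT}$ in total.

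Suppose that $N\ge1$ phases are completed. The outer algorithm pays $c_j=d(p_{j-1},p_j)+F_j(p_j)$ for phase $j$. Since $F_j$ is 1-Lipschitz,
$$c_j\ge F_j(p_{j-1})\ge R.$$

One offline solution to the outer instance serves $F_j$ at the position of the original optimal trajectory just before phase $j$. Its losses total at most OPT, and so does its movement. Therefore
$$\sum_jc_j\le2A\cdot\mathrm{OPT}+\beta N\le2A\cdot\mathrm{OPT}+\tfrac12\sum_jc_j,$$
which gives $\sum_jc_j\le4A\cdot\mathrm{OPT}$.

A completed phase costs at most $KR+R+c_j\le(K+2)c_j$. The unfinished phase costs at most $KR\le Kc_1$. The total is at most $(2K+2)\sum_jc_j\le16AK\cdot\mathrm{OPT}$. ∎

## V. Chasing in Hyperbolic and Symmetric Spaces

### A. Hyperbolic Space

**Theorem V.1.** *There is a universal constant $C$ with the following property. If $\mathbb R^m$ has a $c$-competitive algorithm for sequences of at most $T$ losses, then $\mathbb H^m$ has a $Cc$-competitive algorithm for such sequences. In particular, by [4], [5], $\mathbb H^m$ admits the ratio $O(\min\{m,\sqrt{m\log T}\})$ for $T\ge2$.*

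**Proof.** We first construct a global coordinate. Fix a point $o$ and let $B=d(o,\cdot)$. On the hyperboloid, the midpoint of $x$ and $y$ is $z=(x+y)/(2\cosh(d(x,y)/2))$. Thus
$$\cosh B(x)+\cosh B(y)=2\cosh B(z)\cosh\big(d(x,y)/2\big).$$
The function $\log\cosh$ is increasing and 1-Lipschitz on $[0,\infty)$, so
$$\max\{B(x),B(y)\}-B(z)\ge\log\cosh\big(d(x,y)/2\big)\ge d(x,y)/2-\log2.$$
Hence $B$ is a $(1,2,2\log2)$-coordinate. By Theorems IV.1 and IV.2 and Lemma III.1, it remains to obtain the ratio $O(c)$ on a ball $Z$ of radius $4\log2<3$. None of these reductions passes more than $T$ losses to a subroutine.

Let $p$ be the center of $Z$, and define
$$\kappa(x)=\frac{\eta_p(x)\log_p(x)}{\cosh d(p,x)}\in T_p\mathbb H^m.$$
This is the Klein chart at $p$. It maps $Z$ onto a Euclidean ball and multiplies distances by factors between $\cosh^{-2}(3)$ and $1$.

Suppose that $\kappa(x)=\sum_i\lambda_i\kappa(x_i)$ for points of $Z$ and a probability vector $\lambda$. By (1),
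$$\frac{x}{\cosh d(p,x)}=\sum_i\lambda_i\frac{x_i}{\cosh d(p,x_i)}.$$
Apply (1) again, now with reference point $x$, and take components in $T_x\mathbb H^m$:
$$\sum_i\lambda_iw_i\log_x(x_i)=0,\qquad w_i=\frac{\eta_x(x_i)}{\cosh d(p,x_i)}\in\Big[\frac1{\cosh3},\frac{\sinh6}6\Big].$$
For a nonnegative convex Lipschitz loss $f$ on $Z$, Jensen's inequality gives
$$f(x)\le C_0\sum_i\lambda_if(x_i),\qquad C_0=\frac{\cosh3\,\sinh6}{6}.$$

Let $f^\circ$ be the Euclidean convex envelope of $f\circ\kappa^{-1}$ on $\kappa(Z)$, extended by $+\infty$. It is lower semicontinuous, by compactness and Carathéodory's theorem. We have shown that
$$f^\circ\circ\kappa\le f\le C_0\,f^\circ\circ\kappa.$$
Run the Euclidean algorithm on the losses $f_t^\circ$ and pull its answers back by $\kappa$. The Euclidean optimum is at most the hyperbolic one. Pulling back multiplies the cost by at most $\max\{C_0,\cosh^23\}$. ∎

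### B. Positive Definite Matrices

**Theorem V.2.** *The space $\mathbb P_n$ has an $O(n^8\log n)$-competitive algorithm.*

**Proof.** We treat large, intermediate and small scales in turn.

**Lemma V.1.** *Let $b_j(P)$ be the logarithm of the $j$th leading principal minor of $P$. Then $B=n^{-3/2}(b_1,\dots,b_n)$ is a system of $(n,\,4n^{3/2},\,4n^{3/2}\log n)$-coordinates on $\mathbb P_n$.*

To see this, take a geodesic (2) and write $G=LO$, with $L$ lower triangular and $O$ orthogonal. Congruence by $L$ adds a constant to each $b_j$. For $S\subseteq\{1,\dots,n\}$, let $\pi_S$ be the minor of $O$ on the first $|S|$ rows and the columns in $S$, and put $\lambda(S)=\sum_{i\in S}\lambda_i$. The Cauchy–Binet formula gives
$$b_j(P(s))-b_j(P(0))=\log\sum_{|S|=j}\pi_S^2\,e^{s\lambda(S)}.\tag{11}$$
The right side is convex in $s$, and its derivative is at most $\sqrt n\,\|\lambda\|$ in absolute value. Each $b_j$ is therefore convex and $\sqrt n$-Lipschitz, which proves (3).

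For (4) we choose a chain of large minors. Start with $S_n=\{1,\dots,n\}$, for which $\pi_{S_n}^2=1$. Given $S_j$ of size $j\ge2$, expand $\pi_{S_j}$ along its last row. That row has norm at most $1$, so
$$|\pi_{S_j}|\le\sqrt j\,\max_{i\in S_j}|\pi_{S_j\setminus\{i\}}|.$$
Let $S_{j-1}$ attain the maximum, and put $S_0=\emptyset$. Then $\pi_{S_j}^2\ge1/n!$ for every $j\ge1$.

Define
$$\omega_j=|b_j(P(1))-b_j(P(0))|+|b_j(P(-1))-b_j(P(0))|.$$
Keep only the term $S_j$ in (11), and choose the sign $s=\pm1$ that makes its exponent nonnegative. This gives
$$|\lambda(S_j)|\le\omega_j+n\log n.$$
The entries of $\lambda$ are the differences $\lambda(S_j)-\lambda(S_{j-1})$, in some order. Consequently,
$$d(P(-1),P(1))=2\|\lambda\|\le4\Big(\sum_j\lambda(S_j)^2\Big)^{1/2}\le4\|\omega\|_1+4n^{3/2}\log n.$$
Every segment can be parametrized in this way, so (4) holds and Lemma V.1 follows.

The other two lemmas are proved in the Appendix.

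**Lemma V.2.** *If $X$ has diameter at most $D$, then it is $(1+D/\tau,\ \tau)$-chaseable for every $\tau>0$.*

**Lemma V.3.** *In an $m$-dimensional Hadamard manifold with sectional curvatures at least $-1$, every ball of radius $\rho=1/(8\sqrt m)$ has $(m,4\sqrt m,0)$-coordinates.*

Now let $m=n(n+1)/2$, $\rho=1/(8\sqrt m)$ and $\beta=4n^{3/2}\log n$.

1. By Lemma V.3 and Theorem IV.1, every closed convex subset of a ball of radius $\rho$ is $(O(n^3),0)$-chaseable.
2. By Lemma V.2, a ball $Z$ of radius $2\beta$ is $(O(n^{5/2}\log n),\rho/2)$-chaseable. Its own balls of radius $\rho$ are covered by step 1. Theorem IV.2 shows that $Z$ is $(O(n^{11/2}\log n),0)$-chaseable.
3. By Lemma V.1 and Theorem IV.1, $\mathbb P_n$ is $(O(n^{5/2}),\beta)$-chaseable. Step 2 and Theorem IV.2 show that it is $(O(n^8\log n),0)$-chaseable.

Lemma III.1 completes the proof. ∎

Polynomial dependence on $n$ is necessary. The diagonal matrices form a convex isometric copy of $\mathbb R^n$, where no algorithm has ratio below $\sqrt n$ [2].

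### C. Products and General Symmetric Spaces

We use the following structure theory [20], [21]. A symmetric Hadamard manifold of dimension $m$ splits as
$$M=\mathbb R^{m_0}\times M_1\times\dots\times M_q,$$
where each $M_i$ is irreducible of noncompact type, with Ricci tensor equal to $-\gamma_i$ times its metric. The adjoint representation embeds $M_i$ isometrically and totally geodesically in a copy of $\mathbb P_{n_i}$ whose distances are multiplied by $\ell_i$. Here $n_i\le(\dim M_i)^2$, and $\ell_i$ is a universal constant times $\gamma_i^{-1/2}$. Order the factors so that $\ell_1\le\dots\le\ell_q$.

**Theorem V.3.** *For $q\ge1$, the space $M$ admits the competitive ratio*
$$\min\Big\{\frac{\ell_q}{\ell_1}\,m^{O(1)},\ m^{O(q)}\Big\}.$$

**Proof.** For the first bound, rescale the curved factors so that every $\ell_i$ equals $\ell_1$. This preserves affinely parametrized geodesics, and hence convex functions. It shrinks distances by a factor of at most $\ell_q/\ell_1$. The new product embeds, through block diagonal matrices, as a closed convex subset of a rescaled $\mathbb P_n$ with $n\le m^2$. Extend each loss by $+\infty$ and apply Theorem V.2.

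For the second bound, observe that coordinates on the factors can be concatenated and divided by $\sqrt{q+1}$. Systems with parameters $(k_i,\Lambda_i,\delta_i)$ then give a system on the product with parameters
$$\Big(\sum_ik_i,\ \sqrt{q+1}\,\max_i\Lambda_i,\ \sum_i\delta_i\Big).$$
On the flat factor we always use the linear coordinates divided by $\sqrt{m_0}$.

Set $\rho=1/(8\sqrt m)$ and $\ell_{q+1}=\infty$. We construct numbers $K_j$ such that every closed convex subset of a ball of radius $\rho\ell_j$ is $(K_j,0)$-chaseable. The sectional curvatures of $M_i$ are at least $-\ell_i^{-2}$. Applying Lemma V.3 to every curved factor, followed by Theorem IV.1, gives $K_1=m^{O(1)}$.

Now consider a closed convex subset of a ball of radius $\rho\ell_{j+1}$. Use Lemma V.1 on the factors $1,\dots,j$ and Lemma V.3 on the remaining curved factors. By Theorem IV.1, the subset is $(m^{O(1)},\beta_j)$-chaseable with $\beta_j=m^{O(1)}\ell_j$. By Lemma V.2, its balls of radius $2\beta_j$ are $(m^{O(1)},\rho\ell_j/2)$-chaseable. Two applications of Theorem IV.2 give $K_{j+1}=m^{O(1)}K_j$.

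Thus $K_{q+1}=m^{O(q)}$, and Lemma III.1 finishes the proof. ∎

## VI. Conclusion

Convex functions can be chased on positive definite matrices with a polynomial competitive ratio, and in hyperbolic space with the Euclidean ratio up to a constant. Every symmetric Hadamard manifold, including every product of hyperbolic and Euclidean spaces, admits a ratio bounded in terms of its dimension alone. The proofs replace linear structure by a few convex coordinates and a moving reference point.

These guarantees concern cost, not running time: we do not give an efficient implementation of the projection onto $J(\mu_t)$. The optimal exponent for $\mathbb P_n$, which lies between $1/2$ and $8$, also remains undetermined.

## Appendix

### Proof of Lemma IV.1

Define
$$\varphi(u)=\inf_{x\in X}\big\{V(x)+\|(B(x)-u)_+\|_1\big\}.$$
Clearly $\varphi(B(x))\le V(x)$.

Let $y$ minimize $W+\langle a,B\rangle$ for some $a\in Q$. Fix $x\in X$ and put
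$$v=B(x)-B(y),\qquad\gamma=W(x)-W(y)+\langle a,v\rangle,\qquad\Gamma=W(x)-W(y)+\|v_+\|_1.$$
Minimality of $y$ gives $\gamma\ge0$. Since $1/4\le a_i\le1/2$,
$$\Gamma=\gamma+\sum_i\big((v_i)_+-a_iv_i\big)\ge\gamma+\tfrac14\|v\|_1.\tag{12}$$

Let $z$ be the midpoint of $x$ and $y$, and set $e=\frac12(B(x)+B(y))-B(z)$. The entries of $e$ are nonnegative, because the components of $B$ are convex. Minimality of $y$ and convexity of $W$ give
$$0\le W(z)-W(y)+\langle a,B(z)-B(y)\rangle\le\gamma/2-\langle a,e\rangle.$$
Hence $\|e\|_1\le2\gamma$. We also have $B(x)-B(z)=e+v/2$ and $B(y)-B(z)=e-v/2$. By (4) and (12),
$$d(x,y)\le\Lambda\big(\|v\|_1+4\gamma\big)+\delta\le4\Lambda\Gamma+\delta.$$
Thus $\Gamma\ge\varepsilon\,(d(x,y)-\delta)$. Since $\psi$ is 1-Lipschitz,
$$V(x)+\|v_+\|_1=W(y)+\Gamma+\varepsilon\psi(x)\ge V(y)-\varepsilon\delta.$$
Taking the infimum over $x$ gives $\varphi(B(y))\ge V(y)-\varepsilon\delta$.

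In particular, $\varphi$ is finite at one point. As an infimum of functions that are 1-Lipschitz for $\|\cdot\|_1$, it is finite and 1-Lipschitz everywhere. It is convex because the expression being minimized is jointly convex in $(x,u)$. ∎

### Proof of Lemma IV.2

Assume first that $g$, $h$ and $\varphi$ are smooth. Let $\mathbf n$ be the outer normal of $Q$. Convexity of $\varphi$ and the divergence theorem give
$$\begin{aligned}
\int_Q\big(\varphi(\nabla h)-\varphi(\nabla g)\big)
&\ge\int_Q\langle\nabla\varphi(\nabla g),\nabla\Delta\rangle\\
&=\int_{\partial Q}\Delta\,\langle\nabla\varphi(\nabla g),\mathbf n\rangle-\int_Q\Delta\,\operatorname{tr}\big(\nabla^2\varphi(\nabla g)\,\nabla^2g\big).
\end{aligned}$$
The trace is nonpositive, since $\nabla^2\varphi\succeq0$ and $\nabla^2g\preceq0$. Also $\Delta\ge0$, and $|\langle\nabla\varphi,\mathbf n\rangle|\le1$ because $\mathbf n$ is a signed coordinate vector. The right side is therefore at least $-\int_{\partial Q}\Delta$. The ratio of the surface area of $Q$ to its volume is $8k$, which gives (6).

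Similarly,
$$\int_Q\big(\Delta-\langle a,\nabla\Delta\rangle\big)=(k+1)\int_Q\Delta-\int_{\partial Q}\Delta\,\langle a,\mathbf n\rangle.$$
Since $\langle a,\mathbf n\rangle\ge-1/4$ on $\partial Q$, this gives (7).

In general, convolve $g$, $h$ and $\varphi$ with a smooth probability density of shrinking support. Near $Q$ this preserves concavity and the order of $g$ and $h$. It also preserves the convexity and the Lipschitz bound of $\varphi$. The functions converge locally uniformly, and the gradients of the smoothed $g$ and $h$ converge boundedly almost everywhere on $Q$. Both inequalities pass to the limit. ∎

### Proof of Lemma IV.3

Let $Z$ be a closed ball containing $x$ and the support of $\mu$. Let $\mathcal P$ be the set of probability measures on $Z$, which is weak-* compact. For $y\in X$ and $\nu\in\mathcal P$, put
$$N(y,\nu)=d(y,J(\nu)),$$
with value $+\infty$ if $J(\nu)$ is empty.

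Testing with $d(\cdot,Z)\in\mathcal C$ shows that $J(\nu)\subseteq Z$. The set $\{(z,\nu):z\in J(\nu)\}$ is closed in $Z\times\mathcal P$, and hence compact. Thus $N(x,\cdot)$ is lower semicontinuous, and the distance is attained whenever it is finite.

Suppose that $z_0\in J(\nu_0)$ and $z_1\in J(\nu_1)$. By convexity of the test functions, the point at fraction $s$ of the segment from $z_0$ to $z_1$ lies in $J((1-s)\nu_0+s\nu_1)$. Joint convexity of the distance then shows that $N$ is jointly convex.

For a continuous function $\chi$ on $Z$, define
$$\psi_\chi(y)=\inf_{\nu\in\mathcal P}\Big\{N(y,\nu)+\int\chi\,d\nu\Big\}.$$
Taking $\nu$ to be the point mass at $y$ shows that $\psi_\chi\le\chi$ on $Z$. The function $\psi_\chi$ is finite, convex and 1-Lipschitz, so it belongs to $\mathcal C$.

Extend $N(x,\cdot)$ by $+\infty$ to all finite signed measures on $Z$. It is proper, convex and weak-* lower semicontinuous. The Fenchel–Moreau theorem therefore gives
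$$N(x,\mu)=\sup_\chi\Big\{\psi_\chi(x)-\int\chi\,d\mu\Big\}\le\sup_\chi\Big\{\psi_\chi(x)-\int\psi_\chi\,d\mu\Big\}\le\theta.\qquad∎$$

### Proof of Lemma V.2

Let $x_t$ minimize $f_t+d(\cdot,x_{t-1})^2/(2\tau)$. This objective is $1/\tau$-strongly convex, so for every $y$,
$$f_t(x_t)-f_t(y)\le\frac{d(x_{t-1},y)^2-d(x_t,y)^2-d(x_{t-1},x_t)^2}{2\tau}.\tag{13}$$
Taking $y=x_{t-1}$ and using the Lipschitz bound gives $d(x_{t-1},x_t)\le\tau$.

Let $x_0=z_0,z_1,\dots,z_T$ be an optimal trajectory. We have
$$d(x_{t-1},z_t)^2\le d(x_{t-1},z_{t-1})^2+2D\,d(z_{t-1},z_t).$$
Apply (13) with $y=z_t$ and sum over $t$. The squared distances telescope, leaving
$$\sum_tf_t(x_t)\le\sum_tf_t(z_t)+\frac D\tau\sum_td(z_{t-1},z_t).$$
Adding the movement, which is at most $\tau T$, proves the claim. ∎

### Proof of Lemma V.3

Let $p$ be the center of the ball, and let $e_1,\dots,e_m$ be an orthonormal basis of its tangent space. Define
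$$b_i=d\big(\cdot,\exp_p(-2e_i)\big).$$
These functions are convex, and $\nabla b_i(p)=e_i$. On the ball they are smooth and at least $1$. The Hessian comparison theorem therefore gives $\|\nabla^2b_i\|_{\mathrm{op}}\le\coth1<2$ there.

Take $x,y$ in the ball, and let $e_i'$ be the parallel transport of $e_i$ from $p$ to $x$. Then $\|\nabla b_i(x)-e_i'\|\le2\rho$. Taylor's formula along the segment from $x$ to $y$ gives
$$\big|b_i(y)-b_i(x)-\langle e_i',\log_x(y)\rangle\big|\le2\rho\,d(x,y)+d(x,y)^2\le4\rho\,d(x,y).$$
The vectors $e_i'$ are orthonormal and $4\rho\sqrt m=1/2$, so
$$\tfrac12d(x,y)\le\|b(y)-b(x)\|\le\tfrac32d(x,y).$$

Set $B=b/(2\sqrt m)$. The upper bound implies (3). The lower bound gives $d(x,y)\le4\sqrt m\,\|B(x)-B(y)\|_1$, and the triangle inequality then yields (4) with $\Lambda=4\sqrt m$ and $\delta=0$. ∎
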